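# ON A SHORT PROOF OF RANK PRESERVATION FOR NONLOCAL IMAGE COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Miandji and Unger bounded the probability that random pixel sampling preserves the rank of two concatenated sub-dictionaries, using the matrix Chernoff inequality. For any fixed pair of dictionaries and supports, which is the case their proof treats, we obtain a slightly stronger bound from one exact expectation and Markov's inequality. The argument needs no concentration inequality and does not track the span of the sampled rows. A union bound covers all supports at once, and an example shows that the original probability estimate is false if read in that simultaneous sense.

*Index Terms*— image completion, compressed sensing, uniqueness conditions, row sampling, random matrix products

## 1. INTRODUCTION

Nonlocal methods restore an image by grouping similar patches and representing each group sparsely [1, 2]. When each group has its own dictionary, a patch with missing pixels may have sparse completions in several dictionaries, and one needs to know that these completions agree. Building on blind compressed sensing [3], Miandji and Unger [4] reduced this question to one about a matrix $G\in\mathbb{R}^{n\times r}$ with orthonormal columns and largest squared row norm $\alpha$. Their main result [4, Theorem 2] is that $m$ rows of $G$, sampled uniformly without replacement, have rank $r$ with probability at least $1-r(0.3679)^{m/(n\alpha)}$.

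Two routes to such a bound are known. The first, taken in [4], controls the smallest eigenvalue of a random sum by the matrix Chernoff inequality [5]. The second follows the growth of the span of the sampled rows, as in the work of Karger [6] and Hariri [7].

In this paper we give a more direct proof. We attach to each row a contraction that fixes every vector orthogonal to that row, and multiply the contractions of the sampled rows. The mean squared Frobenius norm of the product can be computed exactly, by a calculation borrowed from the analysis of the randomized Kaczmarz method [8]. If the sample loses rank, the product fixes a unit vector and so has norm at least one. These two facts give the theorem.

As in the proof in [4], the matrix $G$ belongs to one pair of supports, fixed before sampling. The wording of [4, Theorem 2] can also be read as claiming the same probability for all supports simultaneously. That claim is false (Proposition 1), and Corollary 1 gives a valid replacement.

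**Notations** - We write $X_{.,I}$ and $X_{\Lambda,.}$ for the columns of $X$ indexed by $I$ and the rows indexed by $\Lambda$. The identity matrix is $\mathbf{I}$, and $\|X\|_F^2=\operatorname{tr}(XX^T)$. Logarithms are natural.

## 2. PROBLEM DEFINITION

Let $\Psi=\{D_k\}_{k=1}^K$ be an ensemble of real dictionaries, orthonormal or overcomplete. Each has $n$ rows and between $\tau\ge1$ and $N$ columns, called atoms, all nonzero.

**Definition 1.** *A signal $p\in\mathbb{R}^n$ is $\tau$-sparse in $\Psi$ if $p=D_kx$ for some $k$ and some $x$ with at most $\tau$ nonzero entries.*

**Definition 2.** *Let $1\le m\le n$, and let $\Lambda$ be a uniformly random $m$-element subset of $\{1,\dots,n\}$. The sensing matrix $\Phi=\mathbf{I}_{\Lambda,.}$ is called a spike ensemble.*

In [4] the rows of $\Phi$ also come in random order, which has no effect on rank. Given noiseless samples $\hat p=\Phi p$, nonlocal completion solves

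$$\min_{k,\,x}\ \|x\|_0\quad\text{s.t.}\quad \hat p=\Phi D_kx, \tag{1}$$

and returns the signal $D_kx$.

## 3. UNIQUENESS

We first recall how uniqueness leads to a rank condition. We then prove the main theorem and compare the proof with earlier ones.

Within a single dictionary, a solution with at most $\tau$ nonzero entries is unique if

$$\tau<\tfrac12\operatorname{spark}(\Phi D_k)\qquad\text{or}\qquad \tau<\tfrac12\left(1+\frac{1}{\mu(\Phi D_k)}\right), \tag{2}$$

see [9]. Here spark is the least number of linearly dependent columns, and $\mu$ is the largest absolute inner product of two distinct normalized columns. Comparing solutions from different dictionaries requires the following notion from [3].

**Definition 3.** *The matrix $\Phi$ is $\tau$-rank preserving of $\Psi$ if*

$$\operatorname{rank}(\Phi[A_{.,I},B_{.,J}])=\operatorname{rank}([A_{.,I},B_{.,J}]) \tag{3}$$

*for all $A,B\in\Psi$ and all supports $I,J$ of size $\tau$.*

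**Theorem 1** (after [3]). *If $\Phi$ is $\tau$-rank preserving of $\Psi$, then any two signals that are $\tau$-sparse in $\Psi$ and have the same measurements are equal.*

Indeed, their difference lies in the column space of some $[A_{.,I},B_{.,J}]$, and (3) says that $\Phi$ is injective on that space.

Now fix $A,B,I,J$, and let the columns of $G\in\mathbb{R}^{n\times r}$ be an orthonormal basis of this column space. Then (3) is equivalent to $\operatorname{rank}(\Phi G)=r$. Write $g_j=G_{j,.}^T$ for the rows of $G$, so that

$$\sum_{j=1}^n g_jg_j^T=G^TG=\mathbf{I}, \tag{4}$$

and put $\alpha=\max_j\|g_j\|_2^2$. Taking the trace in (4) gives $n\alpha\ge r\ge1$.

**Theorem 2.** *For fixed $A,B,I,J$ and every $1\le m\le n$, the spike ensemble satisfies*

$$\mathbb{P}\{\operatorname{rank}(\mathbf{I}_{\Lambda,.}G)<r\}\le r\left(1-\frac{1}{n\alpha}\right)^m. \tag{5}$$

*In particular, (3) holds for this choice with probability at least*

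$$1-r\,(0.3679)^{\frac{m}{n\alpha}}. \tag{6}$$

*Proof.* Draw $j_1,\dots,j_m$ independently and uniformly from $\{1,\dots,n\}$, and choose $\Lambda$ uniformly among the $m$-element sets containing them. By symmetry, $\Lambda$ is uniform, as Definition 2 requires.

Let $T_j$ be the symmetric matrix that fixes every vector orthogonal to $g_j$ and multiplies $g_j$ by $\sqrt{1-\|g_j\|_2^2/\alpha}$. Then $T_j^2=\mathbf{I}-g_jg_j^T/\alpha$. Put $q=1-1/(n\alpha)$. By (4), every $r\times r$ matrix $X$ satisfies

$$\frac1n\sum_{j=1}^n\|XT_j\|_F^2=\operatorname{tr}\Big(X\Big(\frac1n\sum_{j=1}^nT_j^2\Big)X^T\Big)=q\,\|X\|_F^2. \tag{7}$$

Applying this once for each independent factor of $M=T_{j_1}\cdots T_{j_m}$ gives

$$\mathbb{E}\|M\|_F^2=q^m\|\mathbf{I}\|_F^2=rq^m. \tag{8}$$

If $\operatorname{rank}(\mathbf{I}_{\Lambda,.}G)<r$, some unit vector $u$ is orthogonal to all $g_j$ with $j\in\Lambda$. Every factor of $M$ fixes $u$, so $\|M\|_F\ge\|Mu\|_2=1$. By (8) and Markov's inequality, this has probability at most $rq^m$, which is (5). Finally, (6) follows from $0\le q\le e^{-1/(n\alpha)}$ and $e^{-1}<0.3679$. ∎

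The bound (6) is that of [4, Theorem 2]. The hypothesis $m\ge\lceil n\alpha\log r\rceil$ made there is not needed. To cover the whole ensemble, we add up the failure probabilities.

**Corollary 1.** *Let $\bar\alpha$ be the largest value of $\alpha$ over all $A,B,I,J$. With probability at least*

$$1-2\tau K^2\binom{N}{\tau}^2e^{-m/(n\bar\alpha)}, \tag{9}$$

*the spike ensemble is $\tau$-rank preserving of $\Psi$. On this event, (1) recovers every signal that is $\tau$-sparse in $\Psi$.*

*Proof.* There are at most $K^2\binom N\tau^2$ choices of $A,B,I,J$, each with $r\le2\tau$, so (5) gives (9). If $p$ is $\tau$-sparse in $\Psi$, any minimizer of (1) yields a $\tau$-sparse signal with the same samples. By Theorem 1, that signal is $p$. ∎

The proof in [4] bounds $\lambda_{\min}(\sum_{j\in\Lambda}g_jg_j^T)$ by citing [5, Corollary 5.2], and then lets the threshold tend to zero. The cited inequality rests on Lieb's concavity theorem. For identically distributed summands one can use the Golden–Thompson inequality instead, following [10]. The inequality also assumes independence, so sampling without replacement requires a further comparison [11]. Ipsen and Wentworth [12] follow this route to bound condition numbers, which our proof does not do. The trace inequalities are needed there because the summands do not commute. For rank alone this difficulty disappears, since a null vector of the sum is fixed by every factor of $M$, whatever their order.

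The closest elementary argument we know is the span argument in [7], an idea found earlier for matroids in [6]. It is given in [7] for sampling by leverage scores, but it adapts to uniform sampling as follows. One projects (4) onto the orthogonal complement of an arbitrary subspace of codimension $d$, and deduces that at least $d/\alpha$ rows lie outside the subspace. One then compares the codimension of the sampled span, whose transition probabilities depend on the past, with a coupon-collecting process. Lastly, one bounds the tail of that process. Our proof replaces these three steps by (7), an identity whose constant does not depend on the past. It needs no estimate over subspaces and no comparison process.

The computation (7) is a variant of the one by Strohmer and Vershynin [8]. Each $T_j$ is an under-relaxed Kaczmarz step, and it is the usual Kaczmarz projection when all rows have equal norm. Padding independent draws to a set of fixed size is also standard. Our contribution is to use $\|M\|_F^2$ as an upper bound for the indicator of rank loss, with the relaxation chosen so that its mean is exact. We are not aware of an earlier proof of the rank bound along these lines.

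## 4. NUMERICAL RESULTS

We examine Theorem 2 in three case studies, none of which is needed for its proof. All numbers come from closed formulas, and no simulation is involved.

The first case compares the two failure bounds for a color patch of the size used in [4], $n=12\times12\times3$. We take $r=10$ and the illustrative value $\alpha=1/24$. The numerical gain is modest:

| $m$ | 72 | 108 | 144 |
|---|---|---|---|
| Failure bound of [4] | 0.183 | 0.0248 | 0.00336 |
| Failure bound (5) | 0.163 | 0.0208 | 0.00266 |

The second case shows that the constants are optimal. Let the columns of $G$ be the normalized indicators of $r$ disjoint blocks of $s$ pixels, the standard coupon-collector example. Then $\alpha=1/s$, and $\|M\|_F^2$ is exactly the number of blocks missed by $j_1,\dots,j_m$. Rank is lost if and only if $\Lambda$ misses a block. Fix $r$ and $c>0$, take $s=m$ and $n=\lceil m^2/c\rceil$, and let $m\to\infty$. The probability that $\Lambda$ misses $i$ given blocks is

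$$\prod_{t=0}^{m-1}\left(1-\frac{is}{n-t}\right)\longrightarrow e^{-ic}. \tag{10}$$

Put $\beta=re^{-c}$. By inclusion–exclusion, the limiting failure probability is at least $\beta-\beta^2/2$, while the bound (5) tends to $\beta$. Since $c$ can be arbitrarily large, neither the factor $r$ nor the base $1/e$ in $re^{-m/(n\alpha)}$ can be lowered in general.

The third case shows that (6) cannot replace (9), even if $r$ and $\alpha$ are maximized over all supports and the conditions (2) are assumed.

**Proposition 1.** *Let $\tau=1$ and $m\ge3$. There exist $n>m$ and an ensemble $\Psi$ of orthonormal dictionaries such that:*

*(a) every choice of $A,B,I,J$ has $r\le2$ and $n\alpha\le3$;*

*(b) both conditions in (2) hold for every $D_k$ and every $\Lambda$ of size $m$;*

*(c) no $\mathbf{I}_{\Lambda,.}$ with $|\Lambda|=m$ is $1$-rank preserving of $\Psi$.*

*Proof.* Let $K=2^m+1$, let $n$ be a power of two, and let $H$ be an orthogonal Hadamard matrix, with entries $\pm n^{-1/2}$. Let $E_1,\dots,E_K$ be diagonal matrices of independent uniform signs. For $k\ne l$, each entry of $H^TE_kE_lH$ is an average of $n$ independent uniform signs. By Hoeffding's inequality [13], such an average exceeds $1/4$ in absolute value with probability at most $2e^{-n/32}$. Take $n>m$ with $2K^2n^2e^{-n/32}<1$. We can then fix the signs so that any two differently indexed atoms $a,b$ of $E_1H,\dots,E_KH$ satisfy $|a^Tb|\le1/4$.

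For $C=[a,b]$ we have $\lambda_{\min}(C^TC)\ge3/4$, and each row of $C$ has squared norm $2/n$. Since $\alpha$ is the largest diagonal entry of $GG^T=C(C^TC)^{-1}C^T$, we get $n\alpha\le8/3$. An atom paired with itself gives $n\alpha=1$.

Now set $D_k=E_kQ$, where $Q$ is an orthogonal matrix close to $H$. If $Q$ is close enough, then by continuity (a) holds and any two differently indexed atoms remain linearly independent.

We may also require all $2\times2$ minors of $Q$ to be nonzero. Each minor is real analytic on the component of the orthogonal group containing $H$, and is nonzero at some signed permutation matrix in that component, so its zero set is nowhere dense. Any two columns of $\mathbf{I}_{\Lambda,.}D_k$ are then linearly independent. Hence the spark is at least $3$ and $\mu<1$, which gives (b).

Finally, since $K>2^m$, for every $\Lambda$ there are $k\ne l$ such that the diagonals of $E_k$ and $E_l$ agree on $\Lambda$. The first atoms of $D_k$ and $D_l$ are linearly independent but have the same samples. This violates (3) and proves (c). ∎

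In this example the hypothesis $m\ge\lceil n\alpha\log r\rceil$ holds for every choice of supports. For $m=16$, the value (6) exceeds $0.99$ for each choice, yet the probability that all choices succeed together is zero.

## 5. CONCLUSIONS

For a fixed pair of dictionaries and supports, the rank-preservation bound of Miandji and Unger follows from the identity $\mathbb{E}\|M\|_F^2=r(1-1/(n\alpha))^m$ and the fact that rank loss forces $\|M\|_F\ge1$. The resulting bound is slightly stronger than the original, and its constants cannot be improved in general. The same probability does not hold for all supports at once, but a union bound gives a valid guarantee in that case. All of these results concern noiseless measurements. Stability under noise would also require a lower bound on the smallest singular value of the sampled matrix.
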